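# Approximation schemes for the minmax relative and absolute regret in flow-time scheduling with interval data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider positional problems, in which $n$ jobs are assigned to $n$ positions, each job contributes its weight times the multiplier of its position, and each weight is known only to lie in an interval. Total flow-time scheduling on identical or uniform machines is of this type. For one machine, and for any number of identical machines, we give polynomial time approximation schemes for minimizing the worst-case relative regret and the worst-case absolute regret. Both problems are NP-hard. For arbitrary multipliers, we obtain a scheme for the absolute regret that is polynomial whenever the interval bounds or the multipliers are polynomially bounded integers. We also obtain a scheme for the worst-case ratio to the optimum that is polynomial whenever the ratio of the largest to the smallest multiplier is polynomially bounded; this covers uniform machines with arbitrary speeds.

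*Keywords:* Minmax regret optimization; Relative regret; Interval data; Scheduling; Approximation scheme

## 1. Introduction

In *minmax regret optimization with interval data*, a solution must be chosen when the coefficients of the objective function are known only to belong to given intervals. The solution is then compared with the optimum for the realized coefficients. The *absolute regret* is the difference between the two costs, and the *relative regret* is this difference divided by the optimal cost. The book [12] describes the approach and its applications.

Averbakh [2] showed that the worst-case relative regret can be minimized in polynomial time when a given number of items is to be selected. For the problem of sequencing jobs on one machine to minimize the total flow time [7], he showed that the relative regret of a given sequence is computable in polynomial time but is NP-hard to minimize. This leaves open how closely the optimum can be approached. We know of no published approximation guarantee for this problem.

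For the absolute regret, the single-machine problem is also NP-hard [13]. An optimal sequence for the midpoints of the intervals is a 2-approximation [10], and this guarantee extends to general linear objectives [6], and hence to parallel machines. Drwal and Rischke [8] asked whether a ratio below 2 is possible in robust scheduling. Approximation schemes cannot be expected for minmax regret problems in general. Kasperski and Zieliński [11] exclude one for spanning trees unless P = NP, and exclude any ratio below 4/3 for the assignment problem under the Unique Games Conjecture.

Selection and flow-time scheduling have a common form: a job contributes its weight times a multiplier that depends only on its position. We study all problems of this form. For every fixed $\varepsilon>0$, we show that the following quantities can be minimized within a factor $1+\varepsilon$ in polynomial time.

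* The worst-case relative regret and the worst-case absolute regret of the total flow time on identical machines, where the number of machines is part of the input.
* The worst-case absolute regret for arbitrary multipliers, if the interval bounds or the multipliers are polynomially bounded integers. This also holds for uniform machines with polynomially bounded integer speeds.
* The worst-case ratio to the optimum, that is, one plus the relative regret, if the ratio of the extreme multipliers is polynomially bounded. This includes all systems of uniform machines.

For arbitrary multipliers, our scheme for the relative regret itself requires, in addition, a constant bound on the ratio of the two ends of each interval.

The main difficulty arises when the regret is tiny compared with the cost, as it is in the hard instances of [2]. The regret may then come from many scales at once, and rounding the data can destroy it. We describe the adversary by one threshold for each pair of consecutive multipliers. We then show that, up to a small fraction of the regret, the thresholds interact along a tree with only logarithmically many variables at each node.

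The thresholds extend the single dual variable used for selection by Conde [5] and Averbakh [2]. Dualizing the adversary's problem is also the standard route to mixed-integer formulations; see [2,14]. We use the shifting technique [1,9], with nested shifted grids in the manner of [4], and dynamic programming on a tree decomposition [3].

In Section 2, we give the definitions and the threshold formulas. In Section 3, we approximate the worst-case ratio. In Section 4, we prove the main technical result, an additive approximation scheme. In Section 5, we apply it to the absolute and the relative regret. In Section 6, we discuss what remains open.

## 2. Preliminaries

### 2.1. Positional problems

We follow the notation of [2] where possible. There are $n\ge2$ jobs and $n$ positions with rational *multipliers* $0<a_1\le\dots\le a_n$, where $a_1<a_n$. A feasible solution is a permutation $\pi$ of $[1:n]=\{1,\dots,n\}$. Job $j$ receives position $\pi(j)$ and multiplier $x_j=a_{\pi(j)}$, and we also denote the solution by $x$.

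The weight of job $j$ lies in $I_j=[l_j,u_j]$, where $l_j\le u_j$ are positive integers. For a *scenario* $s\in S=I_1\times\dots\times I_n$, let $F(s,x)=\sum_j s_jx_j$ and $F^*(s)=\min_xF(s,x)$. Define
$$Z'(x)=\max_{s\in S}\{F(s,x)-F^*(s)\},\qquad Z(x)=\max_{s\in S}\frac{F(s,x)}{F^*(s)},\qquad Z''(x)=Z(x)-1 .$$
These are the worst-case absolute regret, ratio, and relative regret.

**Problem ABSROB:** Minimize $Z'(x)$.

**Problem RELROB:** Minimize $Z(x)$.

Let $z^*$ be the optimal value of Problem RELROB. Approximating $Z''$ is a stronger requirement than approximating $Z$.

In total flow-time scheduling, the $r$th job from the end on a machine of speed $v$ has multiplier $r/v$. Any schedule is dominated in all scenarios by one that uses the $n$ smallest multipliers, so this is a positional problem, and $a_n\le na_1$. For $p$ identical machines, $a_r=\lceil r/p\rceil$.

Let $d_j=u_j-l_j$, $m_j=(l_j+u_j)/2$ and $W=\max_ju_j$. Number the jobs so that $m_1\ge\dots\ge m_n$. Let $\Delta_k=a_{k+1}-a_k$. Indices $k$ with $\Delta_k>0$ are called *steps*, and all sums over $k$ run over the set $K$ of steps. Put
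$$\Gamma=\frac{a_n-a_1}{\min_{k\in K}\Delta_k},\qquad \Theta=\min\{\Gamma,W\}.$$
For identical machines, $\Gamma\le n$. For uniform machines with integer speeds at most $v$, $\Gamma\le nv$.

For $\mu\ge1$, let $R_\mu(x)=\max_{s\in S}\{F(s,x)-\mu F^*(s)\}$. Then $Z'=R_1$, and $R_\mu(x)\le0$ if and only if $Z(x)\le\mu$. Since $F^*(s)\ge F^*(l)$,
$$Z(x)\le\mu+\max\{R_\mu(x),0\}/F^*(l).\tag{1}$$
Computing $R_\mu(x)$ is the assignment problem
$$R_\mu(x)=\max_y\sum_j c_j(y_j),\qquad c_j(y)=\max_{w\in\{l_j,u_j\}}w(x_j-\mu y),\tag{2}$$
where the outer maximum is over feasible solutions. As in [2, Section 4.1], $Z(x)$ can be found from it by binary search. It is therefore enough to produce a polynomial list of solutions that contains a good one.

### 2.2. Thresholds

A *threshold vector* is a vector $t\in[0,W]^K$. Writing $y_+=\max\{y,0\}$, define
$$\psi_t(w)=a_nw-\sum_k\Delta_k(w-t_k)_+,$$
$$\Phi_\mu(x,t)=\sum_j\max_{w\in\{l_j,u_j\}}\{wx_j-\mu\psi_t(w)\}+\mu\sum_k\Delta_kkt_k .$$
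For fixed $t$, minimizing $\Phi_\mu(x,t)$ over $x$ is an assignment problem.

**Lemma 1.** *For all $x$ and $t$, $R_\mu(x)\le\Phi_\mu(x,t)$. For every $x$, equality holds for some nonincreasing $t$.*

**Proof.** Let $\mathrm{top}_k(s)$ be the sum of the $k$ largest entries of $s$. Then
$$F^*(s)=a_n\sum_js_j-\sum_k\Delta_k\mathrm{top}_k(s),\qquad \mathrm{top}_k(s)\le kt_k+\sum_j(s_j-t_k)_+ .$$
Hence $F^*(s)\ge\sum_j\psi_t(s_j)-\sum_k\Delta_kkt_k$. The function $wx_j-\mu\psi_t(w)$ is convex in $w$, and the inequality follows.

By duality in (2), there are numbers $\alpha_j,\varphi_r$ with $\alpha_j+\mu\varphi_r\ge c_j(a_r)$ and $\sum\alpha_j+\mu\sum\varphi_r=R_\mu(x)$. We may take $\varphi_r=\varphi(a_r)$, where $\varphi(y)=\max_j(c_j(y)-\alpha_j)/\mu$. After shifting by a constant, $\varphi_n=0$.

The function $\varphi$ is convex with slopes in $[-W,0]$, so $t_k=(\varphi_k-\varphi_{k+1})/\Delta_k$ defines a nonincreasing threshold vector. We have $\varphi_r=\sum_{k\ge r}\Delta_kt_k$. Therefore $\sum_r\varphi_r=\sum_k\Delta_kkt_k$ and $\min_r(wa_r+\varphi_r)=\psi_t(w)$. Thus $\alpha_j\ge wx_j-\mu\psi_t(w)$ for $w\in\{l_j,u_j\}$, and $\Phi_\mu(x,t)\le R_\mu(x)$. □

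We need two other forms of $\Phi_\mu$. With $|\cdot|$ denoting the length of an interval, let
$$q_j(t)=\psi_t(u_j)-\psi_t(l_j)=a_1d_j+\sum_k\Delta_k\,|I_j\cap[0,t_k]|,$$
$$g_k(y)=ky+\sum_j(l_j-y)_+-\mathrm{top}_k(l)\ge0,$$
$$E_k(y)=\sum_{j\le k}\big[(y-l_j)_++(y-u_j)_+\big]+\sum_{j>k}\big[(l_j-y)_++(u_j-y)_+\big].$$
The identity $\max\{A,B\}=A+(B-A)_+$ gives
$$\Phi_\mu(x,t)=F(l,x)-\mu F^*(l)+\mu\sum_k\Delta_kg_k(t_k)+\sum_j\big(d_jx_j-\mu q_j(t)\big)_+.\tag{3}$$
The identities $\max\{A,B\}=(A+B)/2+|A-B|/2$ and $(w-y)_+=(y-w)_++w-y$ give
$$\Phi_\mu(x,t)=\mu\beta(x,t)-(\mu-1)\sum_jm_jx_j+\sum_jh^t_j(x_j),\tag{4}$$
where
$$h_j^t(y)=\tfrac12\,|d_jy-\mu q_j(t)|,\qquad\beta(x,t)=\sum_jm_j(x_j-a_j)+\tfrac12\sum_k\Delta_kE_k(t_k).$$
Both sums in $\beta$ are nonnegative. Our errors will be measured against $\beta$.

**Lemma 2.** *For all $x$ and $t$, $\sum_jd_j|x_j-a_j|\le4\beta(x,t)$.*

**Proof.** Let $T_k=\{j:\pi(j)\le k\}$, and pair the jobs $i\in[1:k]\setminus T_k$ with the jobs $j\in T_k\setminus[1:k]$. For each pair,
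$$\tfrac12(d_i+d_j)=(u_j-l_i)+(m_i-m_j)\le(t_k-l_i)_++(u_j-t_k)_++(m_i-m_j).$$
Sum over the pairs, multiply by $\Delta_k$, and sum over $k$. This gives
$$\tfrac12\sum_jd_j|x_j-a_j|\le\sum_k\Delta_kE_k(t_k)+\sum_jm_j(x_j-a_j)\le2\beta(x,t).\qquad\square$$

## 3. Minimizing the worst-case ratio

Throughout the paper, $\varepsilon\in(0,1]$ is rational.

**Theorem 1.** *For fixed $\varepsilon$, a solution with $Z(x)\le(1+\varepsilon)z^*$ can be found in time polynomial in the input length and $a_n/a_1$. In particular, Problem RELROB has a polynomial time approximation scheme on uniform machines with arbitrary speeds.*

**Proof.** Round each multiplier up to $a_1$ times a power of $1+\varepsilon$. This changes $Z$ by a factor of at most $1+\varepsilon$ in either direction, and leaves $\kappa\le1+\log_{1+\varepsilon}(a_n/a_1)$ steps. We work with the rounded instance. Since $z^*\le W$, by trying powers of $1+\varepsilon$ we may assume that $z^*\le\mu\le(1+\varepsilon)z^*$.

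By Lemma 1, some pair $(x^*,t^*)$ has $\Phi_\mu(x^*,t^*)\le0$. By (3), $\sum_k\Delta_kg_k(t_k^*)\le F^*(l)$. Put $\delta=\varepsilon F^*(l)/\kappa$ and $n_k=\lceil\Delta_kg_k(t^*_k)/\delta\rceil$. Then $\sum_kn_k\le\kappa(1+1/\varepsilon)$. There are at most $(e(2+1/\varepsilon))^\kappa$ nonnegative integer vectors with this property, and we try all of them.

Let $t_k$ be the largest point of $[0,W]$ with $\Delta_kg_k(t_k)\le n_k\delta$. For the correct vector, $t\ge t^*$, so $q_j(t)\ge q_j(t^*)$ for all $j$. Thus (3) gives $\Phi_\mu(x^*,t)\le\varepsilon\mu F^*(l)$. By Lemma 1 and (1), a minimizer $x$ of $\Phi_\mu(\cdot,t)$ has $Z(x)\le(1+\varepsilon)\mu$. The total loss is a factor $(1+\varepsilon)^4$, and it remains to rescale $\varepsilon$. □

## 4. An additive approximation scheme

Theorem 1 says nothing useful about the regret when $z^*$ is close to 1. In this section, we show how to minimize $\Phi_\mu$ with an error of at most $\varepsilon\beta$. Fix a rational $\mu\in[1,2]$ and an integer $L\ge5$, and let $b=2^L$. Note that $b-1\ge L^2$.

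### 4.1. Splitting the assignment problem

In this subsection, $h_j$ is any function with Lipschitz constant $d_j/2$, and $h_j=0$ if $d_j=0$. The functions $h^t_j$ have these properties.

An *arrangement* of a set of jobs $U$ is a bijection $\pi:U\to U$. Thus it places these jobs in the positions they have in the midpoint order. With $x_j=a_{\pi(j)}$ and $U'\subseteq U$, put
$$f(\pi)=\sum_{j\in U}\big[m_j(x_j-a_j)+h_j(x_j)\big],\qquad D(\pi,U')=\sum_{j\in U'}|x_j-a_j|.$$
Let $T_k(\pi)=\{j\in U:\pi(j)\le k\}$. The *restriction* of $\pi$ to $U'$ is the arrangement of $U'$ with the same relative order. Call $\pi$ *consistent* if $l_i>u_j$ implies $\pi(i)<\pi(j)$. We make three observations.

**(A)** *An arrangement can be made consistent without increasing $f$ or $\sum m_jx_j$.* Interchanging a violating pair changes $f$ by at most $-(l_i-u_j)(x_i-x_j)\le0$. It does not increase $\sum m_jx_j$, and it reduces the number of inversions.

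**(B)** *If $\pi$ is consistent and $d_j\le\lambda$ for all $j\in U$, then the job in position $k\in U$ has its midpoint within $\lambda$ of $m_k$.* Indeed, the midpoint of a later job exceeds that of an earlier job by at most $\lambda$. Some job in a position $\ge k$ has midpoint at least $m_k$, and some job in a position $\le k$ has midpoint at most $m_k$.

**(C)** *Restricting $\pi$ to $U'$ changes the multipliers of the jobs of $U'$ by at most $D(\pi,U\setminus U')$ in total.* If $\pi'$ is the restriction, then $T_k(\pi)\cap U'$ and $T_k(\pi')$ are initial segments of the same order. Their sizes differ by at most the number of jobs of $U\setminus U'$ that lie in exactly one of $T_k(\pi)$ and $[1:k]$. Multiply by $\Delta_k$ and sum over $k$.

A *shift* is a pair $(\omega,\omega')\in[0:L-1]\times[0:b-2]$. For a given shift, define
$$\lambda_i=2^\omega b^{\,i-1},\qquad U_i=\{j:d_j\le\lambda_i\}\quad(i\ge0),\qquad J_i=U_i\setminus U_{i-1}\quad(i\ge1).$$
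The set $U_0$ consists of the jobs with $d_j=0$. The *levels* are $i=1,\dots,i^*$, where $i^*$ is the first index with $\lambda_{i^*}>W$. The *windows* of level $i$ are the intervals
$$[(z+\theta)\lambda_{i+1},\,(z+1+\theta)\lambda_{i+1}),\qquad z\in\mathbb Z,\quad\theta=\omega'/(b-1).$$
Since $b\theta=\theta+\omega'$, a window of level $i$ splits into $b$ *subwindows* of length $\lambda_i$, which for $i\ge2$ are windows of level $i-1$. One window of level $i^*$ contains $[0,W]$.

For fixed $\omega$, the endpoints of level $i$ for the $b-1$ values of $\omega'$ interleave to form a grid with spacing greater than $\lambda_i$. Consequently:

**(D)** *For a positive integer $r$, a closed interval of length at most $r\lambda_i$ contains an endpoint of level $i$ for at most $r$ values of $\omega'$.*

The windows that contain at least one midpoint form a rooted tree under inclusion, with $O(n\log(2W))$ nodes. For a node $G$ of level $i$, let $P_G$ be the set of jobs of $U_i$ with midpoints in $G$, and let $J_G=P_G\cap J_i$. Define
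$$V_G(h)=\min\Big\{\sum_{j\in P_G}m_j(x_j-a_j)+\sum_{j\in J_G}\big[h_j(x_j)+2\lambda_{i-1}|x_j-a_j|\big]\Big\},$$
where the minimum is over arrangements of $P_G$. This is an assignment problem, and it involves $h_j$ only for $j\in J_G$. We show that $\sum_GV_G(h)$ is a good estimate of $\min f$.

For an arrangement $\pi$ of $U_i$, let $\pi^\downarrow$ be its restriction to $U_{i-1}$. Let $\pi^\uparrow$ agree with $\pi$ on $J_i$ and list $U_{i-1}$ by increasing index in the remaining positions. These two arrangements determine $\pi$, and they can be prescribed independently. Let $f_i$ be defined like $f$, but without the terms $h_j$ for $j\in U_{i-1}$.

**Lemma 3.** *If $\pi$ is an arrangement of $U_i$ and $\pi^\downarrow$ is consistent, then*
$$|f(\pi)-f(\pi^\downarrow)-f_i(\pi^\uparrow)|\le\tfrac32\lambda_{i-1}D(\pi,J_i),\qquad D(\pi^\uparrow,U_i)\le2D(\pi,J_i).$$

**Proof.** Let $j_1<j_2<\cdots$ be the jobs of $U_{i-1}$. Let $j'_1,j'_2,\dots$ be the same jobs in the order of $\pi$, and let $y_r$ be the multiplier of $j_r'$ under $\pi$. Put $\chi_r(y)=(m_{j'_r}-m_{j_r})y+h_{j'_r}(y)$. Then
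$$f(\pi)-f_i(\pi^\uparrow)=\sum_r\chi_r(y_r),\qquad f(\pi^\downarrow)=\sum_r\chi_r(a_{j_r}).$$
By (B), $\chi_r$ has Lipschitz constant $\frac32\lambda_{i-1}$. By (C), $\sum_r|y_r-a_{j_r}|\le D(\pi,J_i)$. Both statements follow, since $\pi^\uparrow$ gives the multiplier $y_r$ to job $j_r$. □

**Lemma 4.** *For every shift, some feasible solution $\pi$ has $f(\pi)\le\sum_GV_G(h)$.*

**Proof.** We show by induction that some arrangement of $U_i$ has value $f$ at most the sum of $V_G$ over the nodes of levels up to $i$. For $i=0$, take the identity.

For $i\ge1$, make the arrangement of $U_{i-1}$ consistent by (A). Combine optimal arrangements for the nodes of level $i$ into an arrangement $\rho$ of $U_i$. Then $f_i(\rho)+2\lambda_{i-1}D(\rho,J_i)$ equals the sum of their values $V_G$. Passing to $\rho^\uparrow$ does not increase this quantity. Now take the arrangement $\pi$ for which $\pi^\uparrow=\rho^\uparrow$ and $\pi^\downarrow$ is the consistent arrangement of $U_{i-1}$, and apply Lemma 3. □

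**Lemma 5.** *For every feasible solution $\pi$, with multipliers $x$, and every threshold vector $t$, the average of $\sum_GV_G(h)$ over all shifts is at most $f(\pi)+160\beta(x,t)/L$.*

**Proof.** By (A), we may assume that $\pi$ is consistent. Fix $\omega$. Let $\pi_i$ be the restriction of $\pi$ to $U_i$, and let $\rho_i=\pi_i^\uparrow$. Put $N_i=\sum_{j\notin U_{i-1}}|x_j-a_j|$. By (C), $D(\pi_i,J_i)\le N_i$. Since $\pi_i^\downarrow=\pi_{i-1}$ and $f(\pi_0)\ge0$, Lemma 3 gives
$$\sum_if_i(\rho_i)\le f(\pi)+\tfrac32\sum_i\lambda_{i-1}N_i,\qquad D(\rho_i,J_i)\le N_i,\qquad D(\rho_i,U_i)\le2N_i.\tag{5}$$
By (B), applied to $\pi_i$ and to $\pi_{i-1}$, the job in position $k\in U_i$ of $\rho_i$ has its midpoint within $2\lambda_i$ of $m_k$.

Obtain $\tilde\rho_i$ by sorting the jobs of $\rho_i$ by the level-$i$ windows of their midpoints, with higher windows first, keeping the order within each window. Then $\tilde\rho_i$ maps every $P_G$ of level $i$ onto itself. The sorting does not increase $\sum m_jx_j$. It changes the multipliers by a total of $\sum_k\Delta_k|T_k(\rho_i)\,\triangle\,T_k(\tilde\rho_i)|$.

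To bound this total, consider the window containing $m_k$. Both $T_k(\tilde\rho_i)$ and $U_i\cap[1:k]$ contain all jobs of $U_i$ from higher windows, none from lower windows, and equally many from this window. Within this window, $T_k(\rho_i)$ and $T_k(\tilde\rho_i)$ are initial segments of the same order. Hence
$$|T_k(\rho_i)\,\triangle\,T_k(\tilde\rho_i)|\le|T_k(\rho_i)\,\triangle\,(U_i\cap[1:k])|.$$
The left side is zero if $[m_k-2\lambda_i,m_k+2\lambda_i]$ lies in one window. In that case $T_k(\rho_i)$ already contains all jobs from higher windows and none from lower ones. By (D), the left side is therefore nonzero for a fraction at most $4/(b-1)\le8/b$ of the values of $\omega'$. So the average total change is at most $(8/b)D(\rho_i,U_i)\le16N_i/b$.

The bracketed terms in $V_G$ have Lipschitz constant at most $\lambda_i/2+2\lambda_{i-1}\le\lambda_i$. Thus the average over $\omega'$ of the sum of $V_G$ on level $i$ is at most $f_i(\rho_i)+(2+16)\lambda_{i-1}N_i$. By (5), the average of $\sum_GV_G$ is at most $f(\pi)+20\sum_i\lambda_{i-1}N_i$.

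Finally, as $\omega$ and $i$ vary, the numbers $\lambda_{i-1}$ are distinct powers of two. Those smaller than $d_j$ have sum at most $2d_j$. The average over $\omega$ of $\sum_i\lambda_{i-1}N_i$ is therefore at most $(2/L)\sum_jd_j|x_j-a_j|$. By Lemma 2, this is at most $8\beta(x,t)/L$. □

### 4.2. Restricting the thresholds

For an interval $Q$, let $\sigma(Q)=\sum_j|I_j\cap Q|$. We regard $\sigma$ as a measure, and write $\sigma[y,y']$ for the measure of the interval between $y$ and $y'$. Let
$$H(y)=\sum_j\big(\min\{y-l_j,\,u_j-y\}\big)_+ .$$
Then $|H(y)-H(y')|\le\sigma[y,y']$. Let $e_k=\min_yE_k(y)$. This minimum is an integer not exceeding $2nW$, and it is attained at an integer $\tau_k\in[0,W]$.

**Lemma 6.** (a) *$H(y)\le E_k(y)$ and $\sigma[y,y']\le E_k(y)+E_k(y')$ for all $y,y'$.*

(b) *Replacing $t_k$ with any point between $t_k$ and $\tau_k$ increases $\Phi_\mu(x,t)$ by at most $2\Delta_ke_k$.*

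**Proof.** (a) The first inequality holds job by job. For the second, let $y\le y'$. Then $|I_j\cap[y,y']|$ is at most $(y'-l_j)_+$, which we use for $j\le k$. It is also at most $(u_j-y)_+$, which we use for $j>k$.

(b) Write $E_k=E^++E^-$, where $E^+$ is the nondecreasing sum over $j\le k$ and $E^-$ is the nonincreasing sum over $j>k$. Suppose that $\tau_k\le y\le t_k$; the other case is symmetric. We have
$$\sigma[y,t_k]\le E^+(t_k)-E^+(y)+E^-(y)-E^-(t_k).$$
By (4), the increase is at most
$$\tfrac\mu2\Delta_k\big(E_k(y)-E_k(t_k)+\sigma[y,t_k]\big)\le\mu\Delta_kE^-(y)\le2\Delta_ke_k.\qquad\square$$

Let $e^*=\max_ke_k$. Call step $k$ *passive* if $e_k\le e^*/(L\Gamma)$, and *active* otherwise. For an active step, let $\eta$ be the power of two with $\eta\le e_k<2\eta$, and let $z=\lfloor\sigma[0,\tau_k]/\eta\rfloor$. Active steps with the same pair $(\eta,z)$ form a *cell* $c$. Its *scale* is $\eta_c=\eta$, its *mass* is $M_c=\sum_{k\in c}\Delta_k$, and its *range* is the interval
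$$Q_c=\{y\in[0,W]:|\sigma[0,y]-z\eta_c|\le3L\eta_c\}.$$

The following properties follow from the definitions and Lemma 6(a).

* **(P1)** For $k\in c$, the range $Q_c$ contains every $y\in[0,W]$ with $E_k(y)\le Le_k$.
* **(P2)** $\sigma(Q_c)\le6L\eta_c$, and $H(y)\le7L\eta_c$ for all $y\in Q_c$.
* **(P3)** Each point lies in the ranges of at most $6L+1$ cells of any one scale.
* **(P4)** The largest and smallest scales satisfy $\eta_{\max}/\eta_{\min}\le4Ln\Theta$.
* **(P5)** $\sum_cM_c\eta_c\le\sum_k\Delta_ke_k\le2\beta(x,t)$ for all $x$ and $t$.

A *setting* of $c$ is a choice of $t_k\in Q_c$ for all $k\in c$. Its *price* is $\sum_{k\in c}\Delta_kE_k(t_k)$.

We construct a short *menu* of settings for each cell. Divide $Q_c$, from left to right, into $N=L^2$ closed intervals of equal $\sigma$-measure, called *bins*. A *pattern* is a nonincreasing map from $c$ to the bins; there are at most $(n+1)^N$ patterns. The setting of a pattern chooses each $t_k$ to minimize $E_k$ on its bin.

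The *type* of a pattern is $(\nu_1,\dots,\nu_N)$, where $\nu_r$ is the integer part of $N/M_c$ times the sum of $\Delta_k$ over the steps mapped to bins $r,\dots,N$. The menu contains one cheapest setting for each type that occurs. It has at most $(N+1)^N$ entries.

Call a threshold vector *listed* if it equals $\tau_k$ on the passive steps and uses a menu entry on every cell.

**Lemma 7.** *For every $x$ and every nonincreasing $t$, some listed $t'$ satisfies $\Phi_\mu(x,t')\le\Phi_\mu(x,t)+32\beta(x,t)/L$.*

**Proof.** Write $\beta=\beta(x,t)$. First move the passive thresholds to $\tau_k$. By Lemma 6(b) and (P5), this costs at most
$$2(a_n-a_1)e^*/(L\Gamma)=2e^*\min_{k\in K}\Delta_k/L\le4\beta/L.$$
Next move each active threshold that lies outside its range to the nearest point of the range. Such a step has $e_k<E_k(t_k)/L$ by (P1), so these moves cost at most another $4\beta/L$.

The thresholds of each cell are still nonincreasing, so they lie in the bins of some pattern. Replace them with the menu entry of the same type. This does not increase the price.

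For a setting, let $\gamma(y)$ be the sum of $\Delta_k$ over $k\in c$ with $t_k\ge y$. The contribution of the cell to $q_j$ is a constant plus $\int_{I_j\cap Q_c}\gamma(y)\,dy$. Inside bin $r$, the functions $\gamma$ of the old and the new setting both lie between $M_c\nu_{r+1}/N$ and $M_c(\nu_r+1)/N$, where $\nu_{N+1}=0$. The total change of the numbers $q_j$ is thus at most
$$\frac{\sigma(Q_c)}N\cdot\frac{M_c}N\sum_{r=1}^N(\nu_r-\nu_{r+1}+1)\le\frac{12M_c\eta_c}L.$$
By (4) and (P5), these replacements cost at most $24\beta/L$ altogether. □

### 4.3. A tree decomposition of logarithmic width

A job may meet the ranges of many cells. We now discard the dependencies that have little total effect.

For a cell $c$, let $\ell_c\ge0$ be the least number such that $\sum_{j:d_j>\ell_c}|I_j\cap Q_c|\le\eta_c/L$. If $\ell_c>0$, then
$$\sum_{j:d_j\ge\ell_c}|I_j\cap Q_c|>\eta_c/L.\tag{6}$$
Fix a shift. A job $j\in J_G$ *sees* $c$ if $d_j\le\ell_c$ and $Q_c$ meets the window $G$. For a listed $t$, define $\tilde h^t_j$ like $h_j^t$, but with $t_k$ replaced by $\tau_k$ in all cells that $j$ does not see. Then
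$$\sum_j\sup_y|\tilde h^t_j(y)-h_j^t(y)|\le\xi,\qquad\text{where }\ \xi=\sum_j\ \sum_{c\text{ not seen by }j}M_c|I_j\cap Q_c|.\tag{7}$$
The number $\xi$ depends on the shift but not on $t$.

The terms with $d_j>\ell_c$ contribute at most $\sum_cM_c\eta_c/L$. Any other nonzero term requires that $I_j$ contain an endpoint of the window of $j$. By (D), this happens for a fraction at most $1/(b-1)\le1/L^2$ of the shifts. By (P2) and (P5), for all $x$ and $t$,
$$\text{the average of }\xi\text{ over all shifts is at most }14\beta(x,t)/L.\tag{8}$$

The next lemma is the source of the logarithmic bound. For a point $z$, let $\sigma_z$ and $H_z$ be defined like $\sigma$ and $H$, using only the jobs whose intervals contain $z$.

**Lemma 8.** *For $0<A\le B$,*
$$\int_{\{y:H_z(y)\le B\}}\frac{d\sigma_z(y)}{\max\{H_z(y),A\}}\le10\Big(1+\ln\frac{nB}A\Big).$$

**Proof.** Translate $z$ to $0$. By symmetry, it suffices to bound the integral over $y>0$ by half of the right side. There $d\sigma_z=\nu(y)\,dy$, where $\nu(y)\le n$ is nonincreasing. Summing over the jobs whose intervals contain $z$, we have
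$$H_z(y)\ge Y(y):=\sum_j\min\{y,(u_j-y)_+\}=\int_y^{2y}\nu .$$
Almost everywhere, $Y'(y)=2\nu(2y)-\nu(y)$. Also $Y(y)\ge y\nu(2y)$. Therefore
$$\frac{\nu(y)}{A+Y(y)}\le-\big(\ln(A+Y(y))\big)'+2\min\Big\{\frac nA,\frac1y\Big\}.$$
As $Y(0)=0$, the integral of the right side over $(0,B]$ is at most $2(1+\ln(nB/A))$. Since $\max\{H_z,A\}\ge(A+Y)/2$, the interval $(0,B]$ contributes at most $4(1+\ln(nB/A))$.

If $y>B$ and $H_z(y)\le B$, then $Y(y)<y$, so $Y(y)=\sum_j(u_j-y)_+$. This last sum has derivative $-\nu(y)$. These points therefore contribute at most $\int_0^Bdw/\max\{w,A\}=1+\ln(B/A)$. □

For a node $G$ of level $i$, let its *bag* consist of the cells $c$ such that $Q_c$ meets $G$ and at least one of the following conditions holds:

1. $\ell_c>\lambda_{i-1}$;
2. $Q_c$ is not contained in a single subwindow of $G$.

**Lemma 9.** (a) *The bag of $G$ contains every cell seen by a job of $J_G$.*

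(b) *For each cell, the nodes whose bags contain it form a connected, possibly empty, subtree.*

(c) *Each bag contains at most $2^{O(L)}\log(n\Theta)$ cells.*

**Proof.** (a) If $j\in J_G$ sees $c$, then $Q_c$ meets $G$ and $\ell_c\ge d_j>\lambda_{i-1}$.

(b) The nodes that meet $Q_c$ form a subtree containing the root. If one of them fails both conditions, then so does its parent. Such a node also has at most one child that meets $Q_c$. The nodes that fail both conditions therefore form an unbranched path starting at the root, and the remaining nodes are connected.

(c) A cell of the bag that satisfies condition 2 has one of the $b+1$ endpoints of subwindows in its range. By (P3) and (P4), there are at most $2^{O(L)}\log(n\Theta)$ such cells.

Every other cell of the bag has $Q_c\subseteq G$ and $\ell_c>\lambda_{i-1}$. Take $b^2+1$ points spaced $\lambda_{i-1}$ apart, from one end of $G$ to the other. Every interval that is longer than $\lambda_{i-1}$ and meets $G$ contains one of them. By (6), for one of these points $z$,
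$$\sigma_z(Q_c)>\frac{\eta_c}{L(b^2+1)}.$$
For a fixed $z$, the number of cells with this property is at most
$$L(b^2+1)\sum_c\frac{\sigma_z(Q_c)}{\eta_c}=L(b^2+1)\int\sum_{c:\,y\in Q_c}\frac1{\eta_c}\,d\sigma_z(y).$$

If $y\in Q_c$, then (P2) gives $H_z(y)\le7L\eta_{\max}$ and $\eta_c\ge\max\{H_z(y),\eta_{\min}\}/(7L)$. The scales are powers of two, so by (P3) the inner sum is at most $14L(6L+1)/\max\{H_z(y),\eta_{\min}\}$. Apply Lemma 8 with $A=\eta_{\min}$ and $B=7L\eta_{\max}$, use (P4), and sum over the points $z$. □

### 4.4. The algorithm

Put $P(t)=\frac\mu2\sum_k\Delta_kE_k(t_k)-(\mu-1)\sum_jm_ja_j$. By (4), $\Phi_\mu(x,t)=P(t)+f(\pi)$, where $f$ is formed with the functions $h^t_j$. For each shift, the algorithm does the following.

1. Find a listed vector $\hat t$ that minimizes $\Psi(t)=P(t)+\sum_GV_G(\tilde h^t)$.
2. Find a solution $\hat x$ that minimizes $\Phi_\mu(\cdot,\hat t)$.

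It returns the solution with the smallest value of $R_\mu$.

In Step 1, there is one variable for each cell, and it ranges over the menu of the cell. The function $P$ is a constant plus a sum of functions of single variables. By Lemma 9(a), $V_G(\tilde h^t)$ depends only on the variables in the bag of $G$. By Lemma 9(b), the bags form a tree decomposition; a cell that is in no bag simply receives its cheapest entry.

We can therefore minimize $\Psi$ exactly by dynamic programming from the leaves to the root, with one table entry for each choice of the variables in a bag. By Lemma 9(c), a table has at most $(n\Theta)^{2^{O(L)}}$ entries, and each entry requires solving one assignment problem. We obtain

**Theorem 2.** *For any positional problem and any rational $\mu\in[1,2]$, one can find a solution $\hat x$ such that*
$$R_\mu(\hat x)\le\Phi_\mu(x,t)+\varepsilon\beta(x,t)$$
*for every solution $x$ and every nonincreasing threshold vector $t$. The running time is $(n\Theta)^{2^{O(1/\varepsilon)}}$ times a polynomial in the input length.*

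**Proof.** Take $L=\lceil220/\varepsilon\rceil$. Fix $x$ and $t$, write $\beta=\beta(x,t)$, and let $t'$ be given by Lemma 7. The vector $t'$ does not depend on the shift. For every shift, Lemmas 1 and 4 and inequality (7) give
$$R_\mu(\hat x)\le P(\hat t)+\sum_GV_G(h^{\hat t})\le\Psi(\hat t)+\xi\le\Psi(t')+\xi\le P(t')+\sum_GV_G(h^{t'})+2\xi.$$
Average over the shifts, and apply Lemma 5 to the functions $h^{t'}_j$. Together with (8) and Lemma 7, this bounds the average of the right side by
$$\Phi_\mu(x,t')+\frac{(160+28)\beta}L\le\Phi_\mu(x,t)+\frac{220\beta}L.$$
The best shift is at least as good as the average. □

## 5. Minimizing the absolute and the relative regret

### 5.1. The absolute regret

Let $x$ be optimal for Problem ABSROB, and let $t$ be given by Lemma 1 for $\mu=1$. By (4), $\beta(x,t)\le\Phi_1(x,t)=Z'(x)$. Applying Theorem 2, we obtain

**Theorem 3.** *For fixed $\varepsilon$, Problem ABSROB for a positional problem can be approximated within a factor $1+\varepsilon$ in time polynomial in the input length and $\min\{\Gamma,W\}$. In particular, there is a polynomial time approximation scheme for the total flow time on any number of identical machines. There is also one on uniform machines if the speeds or the interval bounds are polynomially bounded integers.*

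### 5.2. The relative regret

In view of (1), we must now compare $\beta$ with $(\mu-1)F^*(l)$. This is not immediate, because the upper bounds of the intervals may be far greater than the lower bounds.

**Lemma 10.** *Let $1\le\mu\le7/6$ and $\Phi_\mu(x,t)\le0$.*

(a) *For the total flow time on $p$ identical machines, $\beta(x,t)\le225(\mu-1)F^*(l)$.*

(b) *For any positional problem with $u_j\le Cl_j$ for all $j$, $\beta(x,t)\le C(\mu-1)F^*(l)$.*

**Proof.** By Lemma 1, $Z(x)\le\mu$, so $F(l,x)\le\mu F^*(l)$. By (4),
$$\mu\beta(x,t)\le(\mu-1)\sum_jm_jx_j-\sum_jh_j^t(x_j).\tag{9}$$
Statement (b) follows from $m_j\le Cl_j$.

For (a), let $J'=\{j:x_j\ge2\}$ and $T=\sum_{j\in J'}u_jx_j$. A job outside $J'$ has $x_j=a_1=1$ and $q_j(t)\ge d_j$, so $h_j^t(x_j)\ge(\mu-1)d_j/2$. Thus (9) gives $\mu\beta(x,t)\le(\mu-1)(F(l,x)+T)$. It remains to show that $T\le224F(l,x)$.

Mark each job of $J'$ independently with probability $1/8$. Let $s$ give the marked jobs their upper bounds and all other jobs their lower bounds. The expectation of $F(s,x)$ is at least $T/8$.

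Construct an alternative solution by assigning positions in order of increasing key. The key of $j$ is $\pi(j)/8$ if $j$ is marked, and $\pi(j)$ otherwise. A job with $r$ predecessors in this order receives a multiplier of at most $1+r/p$. Recall that $\pi(j)\le px_j$.

* Given that $j$ is marked, its expected number of predecessors is at most $\pi(j)/8+\pi(j)/8$. Its expected multiplier is at most $1+x_j/4\le3x_j/4$.
* Given that $j$ is unmarked, its expected number of predecessors is at most $\pi(j)+8\pi(j)/8$. Its expected multiplier is at most $1+2x_j\le3x_j$.

Hence the expectation of $F^*(s)$ is at most $3T/32+3F(l,x)$. Since $F(s,x)\le\frac76F^*(s)$ for every $s$, we get $T/8\le7T/64+\frac72F(l,x)$. This is the required inequality. □

**Theorem 4.** *For fixed $\varepsilon$, a solution with $Z''(x)\le(1+\varepsilon)(z^*-1)$ can be found*

(a) *in polynomial time for the total flow time on one machine or on any number of identical machines, with arbitrary intervals;*

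(b) *in time polynomial in the input length, $\min\{\Gamma,W\}$ and $a_n/a_1$ for any positional problem in which $\max_ju_j/l_j$ is bounded by a fixed constant.*

**Proof.** If $z^*\ge7/6$, then $z^*\le7(z^*-1)$, and Theorem 1 with accuracy $\varepsilon/7$ gives the result.

Suppose that $z^*<7/6$. A positive absolute regret is attained at an integer scenario, where it is a nonnegative integer combination of the $\Delta_k$. So either $z^*=1$ or $z^*-1\ge\min_{k\in K}\Delta_k/(nWa_n)$. Try $\mu=1$ and the values $\mu=1+(1+\varepsilon)^{-r}/6$, $r=0,1,\dots$, down to this bound. One of these polynomially many values satisfies
$$z^*\le\mu\le7/6,\qquad\mu-1\le(1+\varepsilon)(z^*-1).$$

For this $\mu$, Lemma 1 provides a solution $x$ and a nonincreasing $t$ with $\Phi_\mu(x,t)\le0$. By Lemma 10, $\beta(x,t)\le C(\mu-1)F^*(l)$ for a constant $C\ge1$. Theorem 2 with accuracy $\varepsilon/C$ gives a solution with $R_\mu(\hat x)\le\varepsilon(\mu-1)F^*(l)$. By (1),
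$$Z''(\hat x)\le(1+\varepsilon)(\mu-1)\le(1+\varepsilon)^2(z^*-1).$$
We run both procedures, return the best solution found, and rescale $\varepsilon$. For identical machines, $\Gamma\le n$ and $a_n/a_1\le n$, so the running time is polynomial. □

## 6. Some concluding remarks

### 6.1. The case of a fixed number of distinct multipliers

If $|K|$ is fixed, Problem ABSROB can be solved exactly in polynomial time. Cut $[0,W]^K$ into boxes by the hyperplanes $t_k=l_j$ and $t_k=u_j$. Then cut each box by the hyperplanes $q_j(t)=d_ja_r$. For every $x$, the function $\Phi_1(x,\cdot)$ is linear on each piece. By Lemma 1, it suffices to solve one assignment problem at each of the $n^{O(|K|)}$ vertices.

The reduction in the arXiv version of [8], which is meant to prove strong NP-hardness on identical machines, produces instances with nine jobs per machine. Such instances fall under this remark. We therefore do not rely on that hardness claim, and we do not assert that a fully polynomial scheme is impossible.

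### 6.2. Limitations of the results

The exponent in Theorem 2 is exponential in $1/\varepsilon$, so the algorithms settle approximability but are not practical. Two cases remain outside our results. The first is the absolute regret when both $\Gamma$ and $W$ are superpolynomial. The second is the relative regret $Z''$, as opposed to the ratio $Z$, for general multipliers when $z^*$ is close to 1 and the ratios $u_j/l_j$ are unbounded. There we have no analogue of Lemma 10.

## References

[1] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, J. ACM 45 (1998) 753–782.

[2] I. Averbakh, Computing and minimizing the relative regret in combinatorial optimization with interval data, Discrete Optim. 2 (2005) 273–287.

[3] U. Bertelè, F. Brioschi, Nonserial Dynamic Programming, Academic Press, New York, 1972.

[4] T.M. Chan, Approximate nearest neighbor queries revisited, Discrete Comput. Geom. 20 (1998) 359–373.

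[5] E. Conde, An improved algorithm for selecting p items with uncertain returns according to the minmax-regret criterion, Math. Programming 100 (2004) 345–353.

[6] E. Conde, A 2-approximation for minmax regret problems via a mid-point scenario optimal solution, Oper. Res. Lett. 38 (2010) 326–327.

[7] R. Daniels, P. Kouvelis, Robust scheduling to hedge against processing time uncertainty in single-stage production, Management Sci. 41 (1995) 363–376.

[8] M. Drwal, R. Rischke, Complexity of interval minmax regret scheduling on parallel identical machines with total completion time criterion, Oper. Res. Lett. 44 (2016) 354–358; arXiv:1412.4273.

[9] D.S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM 32 (1985) 130–136.

[10] A. Kasperski, P. Zieliński, A 2-approximation algorithm for interval data minmax regret sequencing problems with the total flow time criterion, Oper. Res. Lett. 36 (2008) 343–344.

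[11] A. Kasperski, P. Zieliński, Inapproximability of minmax regret optimization problems with interval costs, arXiv:2612.24935, 2026.

[12] P. Kouvelis, G. Yu, Robust Discrete Optimization and its Applications, Kluwer Academic Publishers, Boston, 1997.

[13] V. Lebedev, I. Averbakh, Complexity of minimizing the total flow time with interval data and minmax regret criterion, Discrete Appl. Math. 154 (2006) 2167–2177.

[14] R. Montemanni, A mixed integer programming formulation for the total flow time single machine robust scheduling problem with interval data, J. Math. Model. Algorithms 6 (2007) 287–296.
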